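# Privacy Amplification by Iteration in Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by iteration bounds the privacy loss of the last iterate of noisy gradient descent on smooth, strongly convex losses, uniformly in the number of steps. Its proofs assume real-valued iterates, while implementations round the iterates or use discrete noise. We determine how much precision the guarantee needs. Let $\Delta$ be the grid spacing, $\sigma$ the noise level, $d$ the dimension, and $a=d\Delta^2/\sigma^2$. If gradient steps contract by $1-1/\kappa$, then in exact arithmetic the last iterate leaks as much as $\Theta(\kappa)$ steps. We prove three results for the grid. First, for stochastic rounding, rounding to nearest and discrete Gaussian noise, the last iterate leaks no more than $O(\kappa^{1+O(a)})$ steps. Second, amplification can fail even when the grid is far finer than the noise: for a fixed loss with condition number $7$, composition is tight up to a logarithmic factor for $e^{\Omega(a)}$ steps. Third, when the loss may change between steps, the worst case in high dimension is $\kappa^{\Theta(1+a)}$ steps. The critical grid spacing is therefore $\sigma/\sqrt d$, up to a factor $O(\sqrt{\log\kappa})$.

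## 1 Introduction

The privacy of noisy gradient descent is usually analyzed by composition, which charges for every step. When only the last iterate is released and the losses are smooth and convex, one can do better, because later noise hides earlier steps. This is privacy amplification by iteration (Feldman et al., 2018; Balle et al., 2019). With strong convexity or a bounded domain, the privacy loss stops growing after a burn-in period, and the resulting bounds do not depend on the dimension (Chourasia et al., 2021; Altschuler and Talwar, 2022; Bok et al., 2024). Separately, attacks on floating-point noise (Mironov, 2012) and the cost of communication have led to mechanisms whose outputs lie on a grid (Agarwal et al., 2018; Canonne et al., 2020; Kairouz et al., 2021). Composition bounds carry over to such mechanisms.

Whether amplification by iteration carries over has, as far as we know, been open in both directions; Appendix A reviews the literature. Rounding inside the loop is not a post-processing of the last iterate, and it is not a contraction. One can treat rounding as a worst-case perturbation of norm $\Delta\sqrt d$. This adds a term of order $\kappa a$ to the privacy loss, which does not vanish as the dataset grows. It was not known whether any dependence on the dimension is needed.

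In this paper we answer the question, up to constants in the exponent. In Section 2 we define the model and show that gradient descent on a grid forgets its past within $O(\kappa^{1+O(a)})$ steps.

In Section 3 we turn this into a privacy bound that (a) holds uniformly in time, (b) is quadratic in the sensitivity, with no additive term, and (c) matches the exact-arithmetic bound up to a constant when $a\log\kappa\le1$. We then prove that the exponential dependence on $a$ is unavoidable. On a grid, gradient descent on a well-conditioned convex loss can maintain an error-corrected memory. We use that memory to add up evidence about one record over exponentially many steps.

## 2 Noisy Gradient Descent on a Grid

We write $\|\cdot\|$ for the Euclidean norm, $W_1,W_2$ for Wasserstein distances, TV for total variation, and $D_\alpha$ for the Rényi divergence. The letters $c,C$ denote positive universal constants that may change between occurrences. Proofs for this section are in Appendix B.

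### 2.1 Grid-Valued Noise

Starting from $X_0\in\Delta\mathbb Z^d$, the algorithm runs
$$X_t\sim\nu_{\phi_t(X_{t-1})},\qquad \phi_t(x)=x-\eta\nabla f_t(x),\qquad t=1,\dots,T. \tag{1}$$
Here $\nu_\mu$ is a product distribution on $\Delta\mathbb Z^d$ with *center* $\mu$. Each coordinate follows one of three rules, where $\xi\sim N(0,1)$ and $U\sim\mathrm{Unif}[0,1]$ are independent.

**Example 2.1 (Stochastic rounding).** $X=\Delta\lfloor(\mu+\sigma\xi)/\Delta+U\rfloor$.

**Example 2.2 (Rounding to nearest).** $X=\Delta\lfloor(\mu+\sigma\xi)/\Delta+1/2\rfloor$.

**Example 2.3 (Discrete Gaussian).** $\mathbb P(X=x)\propto e^{-(x-\mu)^2/2\sigma^2}$ for $x\in\Delta\mathbb Z$.

Two neighboring datasets give two loss sequences $(f_t)$ and $(f_t')$. For $\kappa\ge4$ and $s>0$, we call them a **$(\kappa,s)$-pair** if

- every $\eta f_t$ and $\eta f_t'$ is $1/\kappa$-strongly convex and $(2-1/\kappa)$-smooth, and
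- $\eta\|\nabla f_t(x)-\nabla f_t'(x)\|\le s\sigma$ for all $t$ and $x$.

The maps $\phi_t,\phi_t'$ are then $\lambda$-Lipschitz, with $\lambda=1-1/\kappa$. For $m$-strongly convex, $M$-smooth losses and $\eta\le2/(m+M)$, one can take $\kappa=\max\{4,1/(\eta m)\}$. For full-batch descent on $n$ records whose gradients differ by at most $G$, one can take $s=\eta G/(n\sigma)$.

Let $P_T,P_T'$ be the laws of the two last iterates from a common start. In exact arithmetic, $D_\alpha(P_T\|P'_T)\le C\alpha\kappa s^2$ for all $T$ (Altschuler and Talwar, 2022; Bok et al., 2024). On the grid, the relevant parameter is
$$a=d\Delta^2/\sigma^2 .$$
We assume throughout that $\Delta^2\log\kappa\le\sigma^2$. In the rest of this section and in all proofs, we rescale so that $\sigma=\eta=1$.

**Proposition 1.** *Let $\beta=e^{-16/\Delta^2}$. Examples 2.1–2.3 have the following properties.*

*(a) Each coordinate $X$ is obtained, by a rule that does not depend on $\mu$, from a variable $Y$ with density $e^{\mu y-\psi(\mu)}$ with respect to a fixed measure, where $0\le\psi''\le2$. In particular, $\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le\|\mu-\mu'\|^2$.*

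*(b) Each coordinate satisfies $|\mathbb EX-\mu|\le\beta\Delta$ and $\mathbb Ee^{u(X-\mathbb EX)}\le e^{2u^2}$ for all $u\in\mathbb R$.*

*(c) There is a coupling of $X\sim\nu_\mu$ and $X'\sim\nu_{\mu'}$, with $X=X'$ when $\mu=\mu'$, such that*
$$\mathbb E\|X-X'\|^2\le(\|\mu-\mu'\|+b)^2+a/4,\qquad b=\sqrt a/\kappa .$$

**Remark 2.1.** Part (a) and the chain rule give the composition bound $\mathrm{KL}(P_T\|P_T')\le Ts^2$. The use of a smooth log-partition function in place of Gaussianity, for gradient methods with discrete noise, is from Banerjee et al. (2022).

### 2.2 Forgetting on a Grid

A run *follows* a sequence of maps if it uses them as the $\phi_t$ in (1). Let $K=\lceil\kappa\rceil$.

**Lemma 1.** *Let the $\phi_t$ be $\lambda$-Lipschitz, and let $v_t$ be arbitrary maps with $\|v_t(\cdot)\|\le s$. Let $X$ follow $(\phi_t)$ from $x$, and let $X'$ follow $(\phi_t+v_t)$ from $x'$. Their laws satisfy*
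$$W_2(X_t,X_t')\le e^{-t/\kappa}\|x-x'\|+\kappa s+\sqrt{\kappa a}, \tag{2}$$
$$\mathrm{KL}(X_K'\|X_K)\le2\|x-x'\|^2/\kappa+16\kappa s^2+6a\log\kappa. \tag{3}$$

**Remark 2.2.** The difference between the rounding errors of the two runs is nearly centered, so these errors add in squares. This is why (3) contains $a\log\kappa$ in place of $a\kappa$.

The right side of (3) does not tend to zero, even when $s=0$. It does give two nearby runs a fixed chance of meeting every $K$ steps. Define
$$R=\sqrt{\kappa(1+a)},\qquad p=\tfrac12\exp\big(-32(1+a)-6a\log\kappa\big).$$

**Lemma 2.** *Suppose two runs follow the same $\lambda$-Lipschitz maps from initial laws $P$ and $Q$ with finite first moments. After $jK$ steps, their total variation distance is at most*
$$e^{-pj/4}\Big(1+\frac{p\,W_1(P,Q)}{2R}\Big).$$

## 3 Privacy of the Last Iterate

Proofs for this section are in Appendices C and D.

### 3.1 Amplification on Fine Grids

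**Theorem 1.** *There is a universal constant $C$ such that, with $\tau=C\kappa^{1+Ca}$, every $(\kappa,s)$-pair and every $T$ satisfy*
$$\mathrm{KL}(P_T\|P_T')\le\min\big\{\tau s^2,\ C(\kappa s^2+a\log\kappa)\big\},$$
$$D_\alpha(P_T\|P_T')\le\alpha\tau s^2\qquad\text{for }2\le\alpha\le\frac1{s\sqrt\tau}.$$

**Remark 3.1.** If $\Delta\le\sigma/\sqrt{d\log\kappa}$, then $\tau=O(\kappa)$, as in exact arithmetic. This condition does not involve $s$. Treating rounding as a worst-case perturbation would require $\Delta=O(s\sigma/\sqrt d)$.

**Remark 3.2.** If $s\sqrt\tau\le1/2$, the conversion of Mironov (2017) gives $(\varepsilon,\delta)$-differential privacy with $\varepsilon=s\sqrt\tau\,(1+2\log(1/\delta))$.

**Remark 3.3.** The bounds $\tau s^2$ and $\alpha\tau s^2$ also hold for projected descent on convex, $2/\eta$-smooth losses over a convex set of diameter $D$, with $\kappa=\max\{4,4D^2/\sigma^2\}$. Here $\phi_t$ is the projection followed by the gradient step. See Appendix C.3.

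### 3.2 Failure of Amplification on Coarser Grids

**Theorem 2.** *There are universal constants $c,C$ with the following property. Let $\Delta\le c\sigma$, $C\le T\le e^{ca}$, and $s>0$. Then there is a $(4,s)$-pair in which $f_t=f$ and $f'_t=f'$ do not depend on $t$, and $f-f'$ is linear, such that from $X_0=0$,*
$$\mathrm{TV}(P_T,P_T')\ge\min\Big\{0.9,\ \frac{c\,s\sqrt T}{\log T}\Big\}.$$

**Remark 3.4.** Composition gives $\mathrm{TV}\le s\sqrt T$, even if the whole trajectory is released. So once $\Delta\ge C\sigma\sqrt{(\log T)/d}$, hiding the intermediate iterates gains at most a logarithmic factor in the worst case. The same losses in exact arithmetic have $\mathrm{TV}=O(s)$ for all $T$.

**Remark 3.5.** The pair comes from ordinary empirical risk minimization. Use the per-record loss $f(x)-zx^0$, where $x^0$ is one coordinate of $x$ and $z\in[0,G]$. Compare the all-zero dataset with a dataset that has one nonzero record.

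To state the dependence on $\kappa$, let $\mathcal L(\kappa,s)$ be the supremum of $\mathrm{KL}(P_T\|P_T')$ over all $T$, all starting points, and all $(\kappa,s)$-pairs.

**Theorem 3.** *There are universal constants $c,C$ such that, if $\Delta^2\kappa\log\kappa\le c\sigma^2$, then for all $s>0$,*
$$c\min\big\{(\kappa+\kappa^{ca})s^2,\ \kappa s^2+a\log\kappa\big\}\ \le\ \mathcal L(\kappa,s)\ \le\ C\min\big\{\kappa^{1+Ca}s^2,\ \kappa s^2+a\log\kappa\big\}.$$

**Remark 3.6.** The hypothesis says $d\ge Ca\kappa\log\kappa$, so it holds for any fixed $a$ and $\kappa$ in high dimension. The number of steps that must be charged, $\sup_s\mathcal L(\kappa,s)/s^2$, is then $\kappa^{\Theta(1+a)}$ up to constant factors. To keep the exact-arithmetic guarantee, $a=O(1/\log\kappa)$ is sufficient and $a=O(1)$ is necessary. These conditions differ by $\frac12\log_2\log\kappa+O(1)$ bits per coordinate.

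**Remark 3.7.** The lower bounds use only Proposition 1(b) and the fact that $\nu_\mu$ is a product measure on the grid. They therefore also hold if one first rounds the gradient step stochastically and then adds a centered discrete Gaussian.

### 3.3 Proof Sketches of the Main Results

**Removing the additive term.** We interpolate between the two loss sequences and study the score of $X_T$, which is the conditional expectation of a martingale. To bound the contribution of an old block of $K$ steps, we rescale the perturbation in that block. Lemma 2 bounds the effect of the rescaled perturbation, and smoothness of $\psi$ bounds the error of linearizing it. Balancing the two gives a contribution that is proportional to $s$ and decays geometrically with the age of the block.

**Amplifying with a contraction.** Every grid vector satisfies
$$\Delta\|z\|_1\le\|z\|^2. \tag{4}$$
Suppose the projections of two grid points on $(1,\dots,1)/\sqrt d$ differ by $\delta\ll\Delta\sqrt d$. By (4), the points are at distance at least $(\delta\Delta\sqrt d)^{1/2}\gg\delta$. A contraction can therefore read a signal of size $\delta$ and write back a larger one. When $a\gg1$, this signal can also exceed the noise.

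**Gaining the factor $\log\kappa$.** We write each step's signal in a freshly cleared direction and then let it decay slowly. A copy written $j$ steps ago has signal-to-noise ratio of order $a/j$. Together, the copies hold order $a\log\kappa$ bits.

**Counting.** The memory counts the successes of a coin whose bias depends on the private record. A Lipschitz map cannot threshold a noisy value exactly, so a small feedback loop first drives each toss to $\pm1$.

## 4 Conclusions

Amplification by iteration survives in finite precision when the rounding error, summed in squares over all coordinates, is small compared with the noise variance in one coordinate. Beyond that point, the number of steps that must be charged grows exponentially in the ratio of the two.

We have not optimized constants, and our Rényi bound covers a limited range of orders. Our lower bounds use step sizes comparable to the inverse smoothness, and much smaller steps may tolerate coarser grids. The factor $\log\kappa$ in the exponent of Theorem 3 uses losses that change between steps; for a fixed loss we prove $e^{\Omega(a)}$.

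## Appendix A: Related Work

**Amplification by iteration.** The shifting technique is due to Feldman et al. (2018), and Altschuler and Talwar (2022) used it to obtain time-uniform bounds. The auxiliary process in our proof of (3) follows Bok et al. (2024) and Altschuler and Chewi (2024). The closest bound to (3) is that of Bravo et al. (2025), who treat deterministic maps with modulus of continuity $(c\delta^2+h)^{1/2}$ under Gaussian noise and also obtain an additive logarithmic term. Bertazzi et al. (2025) allow bounded perturbations of a strongly convex drift. Asoodeh and Diaz (2023) need no convexity, but their burn-in is exponential in the squared diameter of the domain over $\sigma^2$.

**Limits of amplification.** Amplification can fail for averaged iterates (Feldman et al., 2020) and for non-convex losses (Annamalai, 2024). Making gradient descent carry out a computation is also a known technique for non-convex models (Abbe and Sandon, 2020). Our losses satisfy every hypothesis of the exact-arithmetic theorems, so the failure is due to the grid alone.

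**Discrete noise and low precision.** Agarwal et al. (2018), Canonne et al. (2020) and Kairouz et al. (2021) analyze discrete mechanisms one step at a time and then compose. Banerjee et al. (2022) bound divergences between whole trajectories under exponential family noise. Li and De Sa (2019) and Zhang et al. (2022) study how low precision affects optimization and sampling error.

## Appendix B: Analysis and Proofs for Forgetting (Section 2)

### B.1 Proof of Proposition 1

Our standing assumption gives $\Delta\le1$ and $\beta\le\kappa^{-16}$. Put $q=e^{-2\pi^2/\Delta^2}$.

For Examples 2.1 and 2.2, take $Y=\mu+\xi$ and $\psi(\mu)=\mu^2/2$. In Example 2.1, given $Y$, the error $X-Y$ has mean zero and lies in an interval of length $\Delta$. Hoeffding's lemma gives (b).

In Example 2.2, the error has Fourier series $\sum_{j\ge1}\frac{(-1)^j\Delta}{\pi j}\sin(2\pi jY/\Delta)$. Its mean is therefore at most $\frac\Delta\pi\sum_jq^{j^2}\le\beta\Delta$ in absolute value. Cauchy–Schwarz and Hoeffding's lemma bound the centered moment generating function of $X$ by $e^{u^2+u^2\Delta^2/4}$.

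For Example 2.3, take $Y=X$. Poisson summation gives
$$\psi(\mu)=\mu^2/2+\log\vartheta(\mu)+\text{const},\qquad \vartheta(\mu)=1+2\sum_{j\ge1}q^{j^2}\cos(2\pi j\mu/\Delta).$$
Hence $|\mathbb EX-\mu|=|\vartheta'/\vartheta|\le13q/\Delta\le\beta\Delta$ and $\psi''\le1+80q/\Delta^2\le2$. The last inequality also gives the moment generating function bound.

In all three cases, the KL divergence between two laws of $Y$ is a Bregman divergence of $\psi$, so it is at most $(\mu-\mu')^2$. Data processing finishes (a).

For (c), note that in one dimension $\nu_\mu$ is stochastically increasing in $\mu$, and $\nu_{\mu+\Delta}$ is $\nu_\mu$ shifted by $\Delta$. Use the quantile coupling in each coordinate. If $j\Delta\le\mu-\mu'\le(j+1)\Delta$, then also $j\Delta\le X-X'\le(j+1)\Delta$. So each coordinate of $X-X'$ has variance at most $\Delta^2/4$. By (b), the mean of the vector $X-X'$ is within $2\beta\sqrt a\le b$ of $\mu-\mu'$. ∎

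### B.2 Proof of Lemma 1

We use repeatedly that $\sqrt{(x+y)^2+w}\le x+\sqrt{y^2+w}$ for $x,y,w\ge0$.

Couple each step by Proposition 1(c), and let $r_t=(\mathbb E\|X_t-X_t'\|^2)^{1/2}$. Then
$$r_t\le\big((\lambda r_{t-1}+s+b)^2+a/4\big)^{1/2}.$$
Since $\lambda^2\kappa+1\le\kappa$, induction gives $r_t\le\lambda^tr_0+\kappa(s+b)+\sqrt{\kappa a}/2$. As $\kappa b=\sqrt a\le\sqrt{\kappa a}/2$, this proves (2).

For (3), define an auxiliary process with $Z_0=x$. At step $t$, put $j=K-t+1$ and
$$D_t=(\phi_t+v_t)(X'_{t-1})-\phi_t(Z_{t-1}).$$
Draw $Z_t$ with center $\phi_t(Z_{t-1})+D_t/j$, coupled to $X_t'$ by Proposition 1(c). The two centers differ by $(1-1/j)D_t$, so $Z_K=X_K'$.

Write $y_j=(\mathbb E\|D_{K-j+1}\|^2)^{1/2}/j$. Given its own past, $Z_t$ has a mixture law with centers $\phi_t(Z_{t-1})+D_t/j$. Data processing, the chain rule, convexity of KL and Proposition 1(a) give
$$\mathrm{KL}(X_K'\|X_K)\le\mathrm{KL}(Z_{1:K}\|X_{1:K})\le\sum_{j=1}^Ky_j^2 .$$
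Since $\|D_{t+1}\|\le\|X'_t-Z_t\|+s$, we have $y_K\le(r_0+s)/K$ and
$$y_j\le\frac{s+b}j+\Big(y_{j+1}^2+\frac a{4j^2}\Big)^{1/2}\qquad(j<K).$$
Downward induction and $\sum_{i\ge j}i^{-2}\le2/j$ yield
$$y_j\le(s+b)\sum_{i=j}^K\frac1i+\Big(\frac{r_0^2}{K^2}+\frac a{2j}\Big)^{1/2}.$$
Also $\sum_j(\sum_{i=j}^K1/i)^2=\sum_{i,i'\le K}1/\max(i,i')\le2K$. Hence
$$\sum_jy_j^2\le4K(s+b)^2+2r_0^2/K+a(1+\log K).$$
Substituting $\kappa\le K\le2\kappa$, $b=\sqrt a/\kappa$ and $\kappa\ge4$ gives (3). ∎

### B.3 Proof of Lemma 2

We contract a weighted metric, as in Hairer and Mattingly (2011). Let
$$\varrho(x,x')=\mathbf 1\{x\ne x'\}+g\|x-x'\|,\qquad g=p/(2R).$$
By Kantorovich–Rubinstein duality, $W_1(P,Q)$ depends only on $P-Q$. An optimal coupling can therefore leave the common mass in place. It follows that the transport distance for $\varrho$ is $W_\varrho=\mathrm{TV}+gW_1$.

Consider the $K$-step laws from $x\ne x'$, and let $r=\|x-x'\|$. By (2) with $s=0$, their $W_1$ distance is at most $r/e+R$.

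If $r\ge4R$, then $gr\ge2p$. Since $p\le1/2$,
$$W_\varrho\le1+\tfrac58gr\le(1-\tfrac38p)(1+gr).$$
If $r<4R$, then (3) and the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ give $\mathrm{TV}\le1-p$. So
$$W_\varrho\le1-p/2+gr/e\le(1-p/2)(1+gr).$$
By mixing couplings, every $K$ steps contract $W_\varrho$ between arbitrary laws by $e^{-p/4}$. The claim follows from $\mathrm{TV}\le W_\varrho\le1+gW_1$. ∎

## Appendix C: Analysis and Proofs for the Upper Bound (Section 3.1)

Put $v_t=\phi_t'-\phi_t$. For $\theta\in[0,1]$, the maps $\phi_t+\theta v_t$ are $\lambda$-Lipschitz. Let $\mathbb E_\theta$ refer to the run that follows them. Let $\mu_t$ be its centers and $Y_t$ the variables of Proposition 1(a), and extend $\psi$ to vectors by summing over coordinates. For a set $I$ of times, define
$$M_I=\sum_{t\in I}\langle v_t(X_{t-1}),\,Y_t-\nabla\psi(\mu_t)\rangle .$$

Adding a further $hv_t$ at the times in $I$ multiplies the density of the path by $L=e^{hM_I-B}$. Here $B$ is a sum of Bregman divergences of $\psi$, so $0\le B\le h^2s^2|I|$. From $\mathbb E_\theta L=1$ we get
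$$\mathbb E_\theta e^{hM_I}\le e^{h^2s^2|I|},\qquad\text{and hence}\qquad\|M_I\|_{L^q}\le Cs\sqrt{q|I|}\quad(q\ge1). \tag{5}$$
Next, $|L-1-hM_I|\le(e^{hM_I}-1-hM_I)+Be^{hM_I}$, and $\mathbb E_\theta M_I=0$. Therefore
$$\mathbb E_\theta|L-1-hM_I|\le5r^2\qquad\text{whenever }|h|s\sqrt{|I|}\le r\le1. \tag{6}$$
Let $G=\mathbb E_\theta[M_{\{1,\dots,T\}}\mid X_T]$. By (6), $\frac{d}{d\theta}\mathbb E_\theta g(X_T)=\mathbb E_\theta[g(X_T)G]$ for bounded $g$.

### C.1 Bounding the Score

**Lemma 3.** *With $V=CKs^2/p^2$, we have $\log\mathbb E_\theta e^{uG}\le u^2V/2$ for all $\theta\in[0,1]$ and $|u|\le V^{-1/2}$.*

*Proof.* For $j\ge0$, let $I_j=\{t\ge1:T-(j+1)K<t\le T-jK\}$ and $G_j=\mathbb E_\theta[M_{I_j}\mid X_T]$. Perturb the block $I_j$ with $h=r/(s\sqrt K)$, where $r=e^{-pj/8}$.

The added drift has norm at most $1/\sqrt K$. By (2), at the end of the block the perturbed and unperturbed laws are within $W_1$ distance $\sqrt\kappa+\sqrt{\kappa a}\le2R$. By Lemma 2, their total variation distance at time $T$ is at most $2r^2$. This says that $\|\mathbb E_\theta[L-1\mid X_T]\|_{L^1}\le4r^2$. With (6), we obtain
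$$\|G_j\|_{L^1}\le9r^2/h=9s\sqrt K\,e^{-pj/8}. \tag{7}$$

Fix an integer $q\ge2$. Let $J=\lceil q/p\rceil$, $\Gamma_i=\sum_{iJ\le j<(i+1)J}G_j$, and $\epsilon=s\sqrt K/p$. By (7), and by (5) with Jensen's inequality,
$$\|\Gamma_i\|_{L^1}\le C\epsilon\,e^{-iq/8},\qquad\|\Gamma_i\|_{L^{2q}}\le Cs\sqrt{qJK}\le C\epsilon q .$$
Hölder interpolation, with weight $1/(2q-1)$ on the $L^1$ norm, gives $\|\Gamma_i\|_{L^q}\le C\epsilon q\,e^{-i/16}$. Summing over $i$ gives $\|G\|_{L^q}\le C'\epsilon q$.

Since $\mathbb E_\theta G=0$ and $q^q\le e^qq!$, we have $\mathbb E_\theta e^{uG}\le1+\sum_{q\ge2}(eC'\epsilon|u|)^q$. The lemma follows with $V=(2eC'\epsilon)^2$. ∎

### C.2 Proof of Theorem 1

By the definition of $p$, we have $V\le C\kappa^{1+Ca}s^2$. We may assume $V\ge\kappa s^2$.

**The Rényi bound.** We use the standard varying-exponent argument for Harnack inequalities of the type in Wang (1997). Let $2\le\alpha\le V^{-1/2}$ and $\alpha'=\alpha/(\alpha-1)$. Put $q(\theta)=(\alpha')^\theta$ and $u=q/q'=1/\log\alpha'\le\alpha$.

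Let $g$ lie between two positive constants, and set $F(\theta)=q^{-1}\log\mathbb E_\theta g(X_T)^q$. Let $P$ be the law of $X_T$ under $\mathbb E_\theta$, and let $dQ\propto g^q\,dP$. Then
$$F'(\theta)=\frac1q\Big(\frac{\mathrm{KL}(Q\|P)}u+\mathbb E_QG\Big)\ge-\frac{\log\mathbb E_\theta e^{-uG}}{qu}\ge-\frac{\alpha V}2,$$
by the Donsker–Varadhan inequality and Lemma 3. Hence
$$\mathbb E_0\,g(X_T)\le e^{\alpha V/2}\big(\mathbb E_1\,g(X_T)^{\alpha'}\big)^{1/\alpha'}.$$
By approximation, this holds for all $g\ge0$. Duality gives $\|dP_T/dP_T'\|_{L^\alpha(P_T')}\le e^{\alpha V/2}$, so $D_\alpha(P_T\|P_T')\le\alpha V$.

**The KL bounds.** For $T\le K$, composition gives $\mathrm{KL}\le2\kappa s^2$. For $T>K$, couple the runs at time $T-K$ by (2), and apply (3) and the joint convexity of KL. The two loss sequences play symmetric roles, so in both cases
$$\mathrm{KL}(P_T\|P_T')\le C(\kappa s^2+a\log\kappa). \tag{8}$$
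If $V\le1/4$, then $\mathrm{KL}\le D_2\le2V$. If $V>1/4$, the right side of (8) is at most $CV(1+a\log\kappa)\le CV\kappa^a$. Both bounds are at most $\tau s^2$ when the constant in $\tau$ is large enough. ∎

### C.3 Bounded Domains

In the setting of Remark 3.3, the maps $\phi_t+\theta v_t$ are nonexpansive, and their images have diameter at most $\sqrt\kappa/2$. The proof of (3) used only nonexpansiveness. Proposition 1(c) gives $W_2(X_t,X_t')\le s+R$ for $t\ge1$, which can replace (2) in the proofs of Lemmas 2 and 3. The bound (8) gains an additive constant, which is absorbed in the case $V>1/4$. ∎

## Appendix D: Analysis and Proofs for the Lower Bounds (Section 3.2)

We give one construction, with a parameter $k$.

- For Theorem 2, take $k=1$ and $\kappa=4$, and assume $\Delta\le c$.
- For Theorem 3, take $k=\lceil\kappa^{1/4}\rceil$, and assume $\Delta^2\kappa\log\kappa\le c$.

Define
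$$\rho=1-\frac2\kappa,\qquad H=\sum_{j=1}^k\frac1j,\qquad w_j=\frac1{(j+1)H}\quad(0\le j<k).$$
The weights $w_j$ decrease and sum to one. Since $k-1\le\kappa/4$, we have $\rho^{k-1}\ge1/2$.

### D.1 Two Tools

The first tool is the smooth convex extension theorem of Taylor et al. (2017) and Azagra and Mudarra (2017). We include the short proof.

**Lemma 4.** *Let $E\subset\mathbb R^d$ be nonempty. Suppose $\Phi:E\to\mathbb R$ and $g:E\to\mathbb R^d$ satisfy*
$$\Phi(x)-\Phi(x')-\langle g(x'),x-x'\rangle\ge\frac{\|g(x)-g(x')\|^2}{2M}\qquad(x,x'\in E).$$
*Then some convex, $M$-smooth function on $\mathbb R^d$ has gradient $g$ on $E$.*

*Proof.* The function $\Psi(y)=\sup_{x\in E}\{\langle x,y\rangle-\Phi(x)+\|y-g(x)\|^2/(2M)\}$ is closed and $1/M$-strongly convex. By hypothesis, at $y=g(x')$ the supremum is attained at $x=x'$. Hence $x'\in\partial\Psi(g(x'))$, and the convex conjugate of $\Psi$ has the required properties. ∎

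The second tool provides flat directions whose span stays away from the grid.

**Lemma 5.** *There are a universal $c_0\in(0,1]$ and an integer $n_0\le Ck^2$ with the following property. If $B=n_0n_1$ for an integer $n_1\ge2000\sqrt\kappa$, then $\mathbb R^B$ contains orthonormal vectors $u_1,\dots,u_k$ with $\|u_j\|_\infty\le2/\sqrt B$ such that*
$$\|z-\Pi z\|^2+\|\Pi z\|^2/\kappa\ge c_0\min\{\|z\|^2,B\Delta^2\} \tag{9}$$
*for all $z\in\Delta\mathbb Z^B$ and every orthogonal projection $\Pi$ onto the span of some of the $u_j$.*

*Proof.* By scaling, take $\Delta=1$. There are $n_0\le Ck^2$ vectors $\varepsilon(i)\in\{\pm1\}^k$ whose coordinates are uniform and four-wise independent when $i$ is uniform (Alon et al., 1986). Let $g_l=1+l/n_1$ for $1\le l\le n_1$, and define
$$u_j(i,l)=\varepsilon_j(i)\,g_l/Z,\qquad Z^2=n_0\sum_lg_l^2\in[B,4B].$$
These vectors are orthonormal and satisfy the sup-norm bound.

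Let $e=\Pi z$. If $\|e\|^2\le\|z\|^2/2$ or $\|e\|^2\ge\kappa B$, then (9) is immediate. Otherwise it suffices to show that $\mathrm{dist}(e,\mathbb Z^B)^2\ge c\min\{\|e\|^2,B\}$.

Write $e(i,l)=t_ig_l$, where $t_i$ is a linear form in $\varepsilon(i)$. The average of $t_i^2$ is $\bar t^2=\|e\|^2/Z^2\le\kappa$, and the average of $t_i^4$ is at most $3\bar t^4$. By the Paley–Zygmund and Markov inequalities, a fraction at least $\frac1{12}-\frac1{25}$ of the indices satisfy $\bar t/\sqrt2\le|t_i|\le5\sqrt\kappa$. For each such $t=t_i$, we claim that
$$\frac1{n_1}\sum_l\mathrm{dist}(tg_l,\mathbb Z)^2\ge\min\{t^2,1/400\}.$$
If $|t|\le1/4$, every term is at least $t^2$. If $|t|>1/4$, then $\int_1^2\mathrm{dist}(tg,\mathbb Z)^2dg\ge1/192$. The integrand is $|t|$-Lipschitz, so the Riemann sum differs from the integral by at most $|t|/n_1\le1/400$. This proves the claim, and summing over $i$ proves the lemma. ∎

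When $k=1$ we need only $\Pi=0$, for which (9) is trivial. In that case we allow any $B$ and take $u_1=(1,\dots,1)/\sqrt B$.

### D.2 A Memory inside Gradient Descent

Let $\gamma=c_0/600$ and $C_1=2^{17}$. Put $r=\Delta\sqrt B$ and $A=\gamma r$, and choose $B$ so that
$$C_1/H\le A^2\le2C_1/H .$$
For $k\ge2$, our assumption on $\Delta$ lets us choose $B$ as in Lemma 5, because $n_0\sqrt\kappa\le C\kappa$ and $H\le C\log\kappa$.

Reserve one *input coordinate* $x^0$ and $4\ell$ *cells* $x^1,\dots,x^{4\ell}\in\mathbb R^B$. These fit in $\mathbb R^d$ whenever $1\le\ell\le c_1aH$, where $c_1=\gamma^2/(10C_1)$. Each cell has directions $u_j$, with $j$ read modulo $k$. Let $\mathrm{sat}$ denote clipping to $[-1,1]$. The *readout* at time $t$ is the vector $m_t(x)$ with entries
$$m_{t,i}(x)=\mathrm{sat}\Big(\frac1A\sum_{j=0}^{k-1}w_j\rho^{-j}\langle u_{t-j},x^i\rangle\Big).$$

A *controller* is a map $F:\mathcal D\times\mathbb R\to[-1,1]^{4\ell}$, defined on a set $\mathcal D$ of readouts, such that
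$$\|F(m,y)-F(m',y')\|^2\le64\|m-m'\|_1+\frac{(y-y')^2}{4A^2}. \tag{10}$$
Given a controller $F_t$ with domain $\mathcal D_t$, we want step $t$ to use the map
$$\phi_t(x)=\rho\,\Pi_tx+h_t(x),\qquad h_t(x)^i=A\,F_{t,i}\big(m_{t-1}(x),x^0\big)\,u_t . \tag{11}$$
In each cell, $\Pi_t$ either projects onto the span of the $k-1$ directions other than $u_t$, or is zero. In the second case we say that the cell is *erased*. The erasures are fixed in advance. Both $\Pi_t$ and $h_t$ vanish outside the cells.

**Lemma 6.** *There is a $1/\kappa$-strongly convex, $(2-1/\kappa)$-smooth function $f_t$ such that $x-\nabla f_t(x)$ equals (11) at every grid point with $m_{t-1}(x)\in\mathcal D_t$.*

*Proof.* We drop the index $t$ on $\Pi,h,\phi$ and $m$. We apply Lemma 4 on this set of grid points, with
$$M=2\lambda,\qquad\Phi(x)=\tfrac\rho2\|\Pi x\|^2+\tfrac\lambda2\|x\|^2,\qquad g(x)=\phi(x)+\lambda x .$$
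If $\tilde\Phi$ is the resulting function, then $f_t=\frac{1+\lambda}2\|\cdot\|^2-\tilde\Phi$ has the stated properties.

It remains to check the hypothesis of Lemma 4. Let $z=x-x'$, $h=h(x)$ and $h'=h(x')$. Both $h$ and $h'$ are orthogonal to the range of $\Pi$. Expanding squares, the hypothesis becomes
$$\|h-h'\|^2+2\lambda\langle h+h',z\rangle\le\lambda^2\|z\|^2-\rho^2\|\Pi z\|^2 . \tag{12}$$
Let $S_i$ be the left side of (9) for $z^i$, and let $S=\sum_iS_i$. Since $\lambda^2\ge1/2$ and $\lambda^2-\rho^2\ge1/\kappa$, the right side of (12) is at least $(S+(z^0)^2)/2$.

By (4) and the sup-norm bound, $|\langle u_j,z^i\rangle|\le2\|z^i\|^2/r$ for all $j$. With (9), this gives
$$|m_i(x)-m_i(x')|\le\min\Big\{2,\frac{4\|z^i\|^2}{\gamma r^2}\Big\}\le\frac{4S_i}{c_0\gamma r^2}.$$
By (10), $\|h-h'\|^2\le256\gamma S/c_0+(z^0)^2/4$.

Next we show that $A|\langle u_t,z^i\rangle|\le2\gamma S_i/c_0$. If $\|z^i\|\le r$, the left side is at most $2\gamma\|z^i\|^2$, and (9) applies. If $\|z^i\|>r$, then $S_i\ge c_0r^2$. Since $u_t$ is orthogonal to the range of $\Pi$, the left side is then at most $\gamma r\sqrt{S_i}\le\gamma S_i/\sqrt{c_0}$.

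Thus $2|\langle h+h',z\rangle|\le8\gamma S/c_0$. Since $264\gamma/c_0\le1/2$, inequality (12) holds. ∎

Subtracting $\theta x^0$ from $f_t$ moves the center of the input coordinate from $0$ to $\theta$ and changes nothing else. We call $\theta$ the *offset*.

The *ideal run* with offset $\theta$ starts at $0$ and follows (11), with this input center and with each $F_t$ extended to all readouts with values in $[-1,1]^{4\ell}$. Gradient descent on the losses $f_t-\theta x^0$ can be coupled to agree with the ideal run as long as the readouts stay in the domains $\mathcal D_t$.

Let $y_t$ be the value of $F_t$ at step $t$ of the ideal run; we say that $y_t$ is *written*. Define
$$q_t=\sum_{j=0}^{k-1}w_j\,y_{t-j}.$$
In each cell, here and in the next proof, we omit terms whose time index is below $1$ or precedes the latest erasure of that cell.

**Lemma 7.** *For each $t$, the ideal run satisfies $\|m_t(X_t)-q_t\|_1\le\ell/8$ with probability at least $1-e^{-\ell}$.*

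*Proof.* Let $\zeta_t$ be $X_t$ minus its center. Unrolling (11) gives, for $0\le j<k$,
$$\langle u_{t-j},X_t^i\rangle=\rho^jAy_{t-j,i}+\sum_{n=0}^j\rho^n\langle u_{t-j},\zeta^i_{t-n}\rangle .$$
Before clipping, the error in cell $i$ is therefore
$$e_i=\frac1A\sum_{n=0}^{k-1}\langle b_n,\zeta^i_{t-n}\rangle,\qquad b_n=\sum_{j=n}^{k-1}w_j\rho^{n-j}u_{t-j}.$$
Clipping can only reduce the error, since $|q_{t,i}|\le1$. The coefficients satisfy
$$\sum_n\|b_n\|^2\le4\sum_j(j+1)w_j^2=4/H .$$

By Proposition 1(b), the conditional means of the $\zeta$'s contribute at most $2\beta\sqrt k/\gamma\le1/64$ to each $|e_i|$, using our assumption on $\Delta$. Their total contribution is at most $\ell/16$.

Fix signs for the $4\ell$ cells. The signed sum of the centered parts of the $e_i$ is a martingale. Its coefficients are deterministic, with squared norm at most $16\ell/(A^2H)\le16\ell/C_1$. By Proposition 1(b), it exceeds $\ell/16$ with probability at most $\exp(-C_1\ell/2^{15})=e^{-4\ell}$. A union bound over the $2^{4\ell}$ choices of signs proves the lemma. ∎

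### D.3 The Counter

The *total error* of a test between two laws is the sum of its two error probabilities.

**Proposition 2.** *Let $C\le\ell\le c_1aH$, $8k\ell\le T\le e^{\ell/10}$, and $0<s_0\le1$. There is a $(\kappa,s_0)$-pair with $f_t'=f_t-s_0x^0$, and a test based on $X_T$, with total error at most*
$$2\exp\Big(-\frac{cTs_0^2}{k\ell^2}\Big)+e^{-\ell/2}.$$
*If $k=1$, the losses do not depend on $t$.*

*Proof.* A greedy choice and Hoeffding's inequality give at least $e^{\ell/8}\ge T+1$ words $\mathsf c(0),\mathsf c(1),\dots$ in $\{\pm1\}^\ell$ at pairwise $\ell_1$ distance at least $\ell/2$. Divide the cells into four groups of $\ell$: two *banks*, a *latch* and a *clock*. A group *decodes to $n$* if its readout is within $\ell_1$ distance $\ell/8$ of $\mathsf c(n)$. Let $\bar m$ be the average readout of the latch.

**The program.** We run $N=\lfloor(T-k)/(k(\ell+2))\rfloor\ge T/(4k\ell)$ rounds. Each round has $\ell+2$ phases of $k$ steps. The remaining steps, of which there are at least $k$, come first and write $\mathsf c(0)$ to one bank, which becomes *active*.

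During a round, the domain $\mathcal D_t$ requires the active bank to decode to some $n\le N$, and the controller writes $\mathsf c(n)$ back to that bank. All latch cells are written with a common value, as follows.

1. *Load* (one phase). The latch is erased at the first step. Each step writes $\mathrm{sat}(x^0/W)$, where $W=2A\sqrt\ell$.
2. *Settle* ($\ell$ phases). Each phase has a sign $\omega$, and each of its steps writes $\mathrm{sat}(4\bar m+2\omega)$.
3. *Add* (one phase). The domain also requires $|\bar m|\ge1/2$. Each step writes $\mathrm{sign}(\bar m)$ to the latch and $\mathsf c(\min\{N,n+\mathbf 1\{\bar m>0\}\})$ to the other bank. That bank is active in the next round.

Step $t$ writes $\mathsf c(t)$ to the clock. All unspecified writes are zero. In the ideal run, the latch uses the same formulas outside the domains. For now, the signs $\omega$ of all phases of all rounds are independent and uniform.

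**These maps are controllers.** Suppose two readouts in $\mathcal D_t$ decode differently, or have different signs of $\bar m$ in an add phase. Then their $\ell_1$ distance is at least $\ell/4$. The left side of (10) is always at most $16\ell$, so (10) holds. Otherwise only the latch values can differ. A load step then contributes at most $\ell(y-y')^2/W^2=(y-y')^2/(4A^2)$. A settle step contributes at most $2\ell\cdot4|\bar m-\bar m'|\le8\|m-m'\|_1$.

**The latch settles.** Suppose that the bound of Lemma 7 holds at all times. Let $q_t$ now denote the common value of the latch entries, so that $|\bar m-q_t|\le1/8$. After the load phase, with $w_k=0$,
$$q_{t+1}-q_t=w_0y_{t+1}-\sum_{j=0}^{k-1}(w_j-w_{j+1})\,y_{t-j}.$$
The weights decrease, so writing $+1$ never decreases $q$, and writing $-1$ never increases it.

If a settle phase starts with $\omega q\ge0$, then $\omega(4\bar m+2\omega)\ge3/2$. By induction, all $k$ steps of the phase write $\omega$, and the phase ends with $q=\omega$. Once $q=\pm1$, we have $q(4\bar m+2\omega)\ge3/2$ for either sign $\omega$. So $q$ keeps its value for the rest of the round.

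Each sign is independent of the state at the start of its phase. Hence the probability that a round has no phase starting with $\omega q\ge0$ is at most $2^{-\ell}$.

Call a round a *success* if $\bar m>0$ at the end of its last settle phase. The active bank starts each round with $k$ identical writes behind it, so by Lemma 7 it decodes correctly at each step. We conclude that, outside an event of probability at most $Te^{-\ell}+N2^{-\ell}$, the readouts stay in their domains and the last bank written decodes to the number of successes.

**The offset biases the coin.** The latch is erased at the start of each round. In the ideal run it then depends only on its own noise, the inputs and the signs of that round. The successes are therefore independent, with a common probability $\pi(\theta)$.

Let $W'=C\sqrt\ell$ with $C$ large, and note that $W\le2\sqrt{2C_1\ell}$. If $\theta\ge W'$, then by Proposition 1(b) all $k$ inputs of a load phase exceed $W$ with probability at least $1-ke^{-\ell}$. The load phase then ends with $q=1$, so $\pi(\theta)\ge3/4$. Likewise $\pi(-W')\le1/4$.

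Moving from $-W'$ in steps of $s_0$, we find an offset $\theta$ with
$$\pi(\theta+s_0)-\pi(\theta)\ge\frac{s_0}{6W'}.$$
Use the offsets $\theta$ and $\theta+s_0$ for the two loss sequences. The test decodes the count and compares it with $N(\pi(\theta)+\pi(\theta+s_0))/2$. By Hoeffding's inequality, its total error, averaged over the signs, is at most
$$2\exp(-cNs_0^2/\ell)+2(Te^{-\ell}+N2^{-\ell}).$$
This is at most the claimed bound. We fix signs that do no worse than the average, and Lemma 6 supplies the losses.

**A single loss when $k=1$.** In this case $\Pi_t=0$, and neither $u_t$ nor the readout map depends on $t$. Assign the clock word $\mathsf c(t)$ to each time $t\ge1$, and the zero word to time $0$. Define one map $F$ that applies $F_t$ when the readout lies in $\mathcal D_t$ and its clock part is within $\ell/8$ of the word for time $t-1$.

Readouts belonging to different times are at $\ell_1$ distance at least $\ell/4$, so $F$ satisfies (10). Whenever the bound of Lemma 7 holds, the clock shows the correct time. Hence the analysis above applies to the single loss that Lemma 6 builds from $F$. ∎

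### D.4 Proofs of Theorems 2 and 3

**Lemma 8.** *Suppose a $(\kappa,s_0)$-pair with $f'_t=f_t-s_0x^0$ admits a test with total error at most $e^{-n}$, where $n\ge2$. Then $\mathrm{TV}\ge1-e^{-n}$ and $\mathrm{KL}\ge n/2$. For every $s<s_0$, some $(\kappa,s)$-pair of linear shifts of $(f_t)$ has $\mathrm{TV}\ge s/(3s_0)$. Consequently, for all $s>0$,*
$$\mathcal L(\kappa,s)\ge c\min\{n,\ s^2/s_0^2\}.$$

*Proof.* The first bound is immediate. Data processing gives $\mathrm{KL}\ge(1-e^{-n})n-\log2\ge n/2$. For $s\ge s_0$, the given pair is a $(\kappa,s)$-pair. For $s<s_0$, divide the shift into $\lceil s_0/s\rceil\le2s_0/s$ equal parts. The triangle inequality gives the bound on TV for one of the parts, and Pinsker's inequality gives the bound on KL. ∎

*Proof of Theorem 2.* Take $k=1$, $\ell=\lceil10\log T\rceil$, and $s_0=C'(\log T)/\sqrt T$ with $C'$ large. For $C\le T\le e^{ca}$, the hypotheses of Proposition 2 hold, and the total error is at most $0.1$. Lemma 8 gives the claim, both for $s\ge s_0$ and for $s<s_0$. ∎

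*Proof of Theorem 3.* The upper bound is Theorem 1.

We first show that $\mathcal L(\kappa,s)\ge c\kappa s^2$. Take $f_t=\|x\|^2/(2\kappa)$, $X_0=0$, $T=\lceil\kappa\rceil$, and $s_0=\max\{s,C/\sqrt\kappa\}$. Then $X_T^0$ is a deterministic term plus $\sum_{j<T}\lambda^j\zeta^0_{T-j}$. The deterministic term is $0$ for $f_t$, and at least $\kappa s_0/2$ for $f_t-s_0x^0$. By Proposition 1(b), the noise exceeds $1+u$ in a given direction with probability at most $e^{-u^2/(8\kappa)}$. Thresholding at $\kappa s_0/4$ therefore has total error at most $e^{-c\kappa s_0^2}$, and Lemma 8 gives the claim.

Now let $a\ge a_0$ for a large universal constant $a_0$. Take
$$k=\lceil\kappa^{1/4}\rceil,\qquad\ell=\lfloor c_1aH\rfloor,\qquad T=\lfloor e^{\ell/10}\rfloor,\qquad s_0=e^{-\ell/50}.$$
Since $H\ge\log k\ge\frac14\log\kappa$, we have $\ell\ge ca\log\kappa$ and $k\le e^{\ell/100}$. Hence $Ts_0^2/(k\ell^2)\ge e^{\ell/20}/(2\ell^2)$, and Proposition 2 gives total error at most $e^{-\ell/3}$. By Lemma 8,
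$$\mathcal L(\kappa,s)\ge c\min\{a\log\kappa,\ \kappa^{ca}s^2\}.$$
Averaging this with the bound $c\kappa s^2$ proves the theorem for $a\ge a_0$. For $a<a_0$, we decrease $c$ so that $\kappa^{ca}\le\kappa$, and the bound $c\kappa s^2$ suffices. ∎
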